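# CAN DISENTANGLEMENT BE CERTIFIED FROM DATA? A SHARP EXPONENT FOR THE BOUNDED-RANGE iVAE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Identifiability theorems for the iVAE compare models with exactly the same observed law. They do not say what a finite sample can prove about one fitted representation. We study this question when the latent dimension is known, the true scalar statistics and natural parameters obey known bounds, and the decoder is arbitrary. If the bounds leave any slack, closeness to the true latents cannot be certified. With finitely many auxiliary values, neither can vanishing entanglement, measured by the cross-covariances of true and fitted latents. The second answer changes when the fitted natural parameters are sampled uniformly from a cube: two observations per auxiliary value then give a valid and consistent certificate. Our main result determines its cost for linear natural parameters and a fitted base density whose Laplace transform has simple zeros. If the true statistics may have $R\ge1$ times the range of the fitted ones, the smallest entanglement that $n$ samples can certify for an exact fit is $n^{-1/(2\lfloor R\rfloor)+o(1)}$. The upper bound allows noisy and non-injective decoders. The lower bound holds already for smooth invertible ones.

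## 1 INTRODUCTION

The iVAE (Khemakhem et al., 2020) recovers latent variables from the way their law changes with an auxiliary variable. Anonymous (2027) determines the identified content of its normalized scalar version and shows that bounded statistics leave only signed permutations. That paper also gives a finite-sample certificate for the signs and order of the fitted coordinates. It lists as a limitation that the certificate says nothing about the true latents.

We determine how far this limitation can be removed. A practitioner has trained an encoder and a prior, and they fit held-out data well. *Can those data prove that each fitted coordinate follows a single true latent, and how many samples does the proof take?*

**An example with two latents.** Suppose the fitted latents $Y$ appear to have density proportional to $e^{s\cdot y}$ on a square, given the auxiliary value $s$. They may be the true latents. But the first true latent could also be a sum of $k$ uniform variables that responds to $s_1+\varepsilon s_2$. We construct a decoder for which this second explanation is entangled to order $\varepsilon$ and goes undetected until $n$ is of order $\varepsilon^{-2k}$.

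Nothing of the same range hides much longer, and the reason lies in the complex plane. The fitted conditional mean $\coth s_1-1/s_1$ has a pole along $s_1=\mathrm i\pi$. Under any decoder, the conditional mean of a bounded observable is an entire function divided by the true partition function. The latter is a product over the latents. So the pole can only lie where one true natural parameter is constant, and its direction reveals that parameter.

Table 1: What can be certified for an exact fit, when the true statistics are bounded by $R>1$.

| Target | Auxiliary values | True natural parameters | Certifiable? |
|---|---|---|---|
| Correlation with the truth near 1 | any | linear | No (Theorem 4a) |
| Entanglement near 0 | finitely many | linear | No (Theorem 4b) |
| Entanglement near 0 | uniform on a cube | any bounded function | Yes (Theorem 7) |
| Entanglement at most $\varepsilon$ | uniform on a cube | linear | Takes $\varepsilon^{-2\lfloor R\rfloor+o(1)}$ samples, given simple zeros (Theorem 9) |

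**Contributions.**

1. *Limits* (Section 3). Smooth invertible decoders can imitate noisy ones on any finite sample. This gives the two negative rows of Table 1.
2. *Disentanglement without injectivity* (Section 4). Let the true statistics be bounded. Any scalar observable that follows a natural exponential family of densities, on a set of true parameters of positive measure, depends on at most one latent. This fails on half-lines.
3. *Certificates and their exact exponent* (Section 5). We prove the last two rows of Table 1. The exponent counts the independent copies of a fitted coordinate that fit inside a true one.

**Scope.** The positive results assume conditionally independent latents with scalar statistics. The certificates also need the latent dimension and the bounds to be known. None of them restricts the decoder or the training procedure.

## 2 ENTANGLEMENT AND CERTIFICATES

**The truth.** Fix $m\ge2$, and let $T\in\mathbb R^m$ be the vector of true sufficient statistics. The observation $X$ is drawn from the latents by a Markov kernel that does not depend on the auxiliary variable $S$. A fixed encoder maps $X$ to the fitted statistics $Y$. By sufficiency, the law of $(T,Y)$ given $S=s$ is $P_{\lambda(s)}$, where

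$$P_\lambda(dt,dy)=\frac{e^{\lambda\cdot t}}{M(\lambda)}P_0(dt,dy),\qquad M(\lambda)=\prod_{j=1}^mM_j(\lambda_j),\qquad M_j(z)=\mathbb E_0e^{zT_j}. \tag{1}$$

Here $P_0$ is any joint law under which $T_1,\dots,T_m$ are independent. An *instance* is a pair $(P_0,\lambda(\cdot))$ with $\lambda(\cdot)$ measurable.

**The fit.** Let $\nu$ be a probability density that is positive on $(-1,1)$ and zero elsewhere. Write

$$\varphi(z)=\int e^{zy}\nu(y)\,dy,\qquad \nu_\theta(y)=\frac{e^{\theta y}\nu(y)}{\varphi(\theta)},\qquad r=\frac{\varphi'}{\varphi}.$$

Thus $\nu_\theta$ has mean $r(\theta)$ and variance $r'(\theta)>0$. We code the auxiliary variable by the fitted natural parameter, so $S\in[-1,1]^m$ and the fitted prior is $Q_s=\nu_{s_1}\otimes\dots\otimes\nu_{s_m}$. The law of $S$ is the *design*. The fit is *exact* if $Y\mid S=s$ has law $Q_s$.

**Classes.** In both classes below, $Y\in[-1,1]^m$ and $T\in[-R,R]^m$ with $R\ge1$.

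- $\mathcal M(R,B)$, for $B\ge1$, requires $|\lambda_j(s)|\le B$.
- $\mathcal M_{\rm lin}(R)$ requires $\lambda(s)=\Lambda s$ for an unknown matrix with entries in $[-1,1]$.

In the linear class, $R$ bounds how much more strongly a true latent can respond to a coordinate of $s$ than a fitted one does.

An instance is *smooth* if $T$ has a positive density on an open box and $X=Y=f(T)$ for a $C^\infty$ diffeomorphism $f$ onto $(-1,1)^m$. Smooth instances are ordinary noiseless iVAEs with monotone scalar statistics.

**Definition 1 (Entanglement).** *Let $\Gamma_{ji}=\mathbb E\,\mathrm{Cov}(T_j,Y_i\mid S)$. Put*

$$\mathrm{ent}=\min_{\pi}\ \max_j\ \max_{i\ne\pi(j)}\frac{|\Gamma_{ji}|}{|\Gamma_{j\pi(j)}|},$$

*where $\pi$ ranges over permutations and a zero denominator gives $\infty$.*

This is a variant of the index of Amari et al. (1996). It vanishes exactly when $\Gamma$ is monomial, meaning that it has one nonzero entry in each row and column. It is unchanged by permuting, shifting or rescaling the $T_j$. As a map into $[0,\infty]$, it is continuous at every $\Gamma$ with no zero row.

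**Definition 2 (Certificate).** *The data are $n$ independent triples $(S,Y,Y')$, where $Y$ and $Y'$ are independent draws at the same auxiliary value. A* certificate *for a class is a statistic $U\in[0,\infty]$ with $\mathbb P(\mathrm{ent}\le U)\ge0.95$ for every instance of the class.*

All exact fits give the same law $\mathbb P_*$ to the data. One of them is the perfect model $Y=T$, $\lambda(s)=s$. We write $w_n(\mathcal M)$ for the infimum of those $w$ such that some certificate for $\mathcal M$ has $\mathbb P_*(U\le w)\ge0.95$.

## 3 WHAT CANNOT BE CERTIFIED

An invertible decoder loses no information, but it can store information at a scale that no sample of a given size resolves.

**Lemma 3 (Smooth decoders imitate noisy ones).** *Take an instance of either class in which $T$ has a positive density on an open box and $Y$ has a density. Fix $n$, an event $\mathcal A$ of the data, and $\beta>0$. There is a smooth instance with the same law of $(S,T)$ such that:*

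*(i) the probability of $\mathcal A$ decreases by at most $\beta$;*

*(ii) all first and second moments of $(T,Y)$ given $S=s$ change by at most $\beta$, uniformly in $s$.*

**Theorem 4 (Two impossibilities).** *Let $R>1$, and require validity only on the smooth instances of $\mathcal M_{\rm lin}(R)$.*

*(a) **Recovery.** There is $\rho<1$ with the following property. For every design and every $n$, any 95% lower confidence bound for the largest partial correlation*

$$\max_{i,j}\ |\Gamma_{ji}|\big/\sqrt{\mathbb E\,\mathrm{Var}(T_j\mid S)\ \mathbb E\,\mathrm{Var}(Y_i\mid S)}$$

*exceeds $\rho$ with $\mathbb P_*$-probability at most $0.05$.*

*(b) **Finite designs.** For every finitely supported design there is $\varepsilon_0>0$ such that, for every $n$, every certificate has $\mathbb P_*(U\le\varepsilon_0)\le0.05$.*

The proofs are in Appendix A. Part (b) separates identification from certification. On bounded ranges, $m+1$ auxiliary values suffice for the first, and no finite number suffices for the second.

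## 4 BOUNDED RANGE: DISENTANGLEMENT WITHOUT INJECTIVITY

Theorem 4(a) rests on the possibility that each true statistic is a fitted one plus independent noise. Under rich variation, this is the only possibility.

**Theorem 5 (One coordinate, one latent).** *In (1), let $T$ be bounded and let $Y$ be real-valued. Let $\nu$ be any probability density on $\mathbb R$. Suppose that for every $\lambda$ in a set $A\subset\mathbb R^m$ of positive Lebesgue measure, the law of $Y$ under $P_\lambda$ is an exponential tilt $\nu_{\theta(\lambda)}$. Then there are an index $j$ and reals $a,b$ such that, for every $\lambda\in\mathbb R^m$, under $P_\lambda$:*

*(i) $Y$ has law $\nu_{a\lambda_j+b}$;*

*(ii) the variables $Y$, $T_j-aY$ and $T_l$ $(l\ne j)$ are mutually independent.*

No form is assumed for $\theta(\cdot)$, and the other fitted coordinates play no role. The proof (Appendix B) uses complex zeros twice. Their multiplicities are integers, which forces $\theta$ to be affine. The zeros of $M$ lie on hyperplanes $\lambda_j=\text{const}$, which forces $\theta$ to involve one coordinate.

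For injective decoders, Theorem 6 of Anonymous (2027) rules out mixing on both bounded and half-line ranges. Without injectivity, the two ranges behave differently.

**Example 6 (Half-lines allow arbitrary positive mixing).** Let the $T_j$ be independent gamma variables with shape $m$ and rates $\alpha_j$. Split each $T_j$ into $m$ pieces $E_{1j},\dots,E_{mj}$, using independent proportions uniform on the simplex. The pieces are independent exponentials, and $E_{ij}$ has rate $\alpha_j$. For an invertible matrix $(a_{ij})$ with positive entries, put $Y_i=\min_jE_{ij}/a_{ij}$. The $Y_i$ are independent exponentials with rates $\sum_ja_{ij}\alpha_j$. They follow an exact half-line iVAE prior, and each depends on every true latent.

## 5 CERTIFICATES AND THEIR COST

In this section the design is uniform on $[-1,1]^m$.

**Theorem 7 (A consistent certificate).** *For all $R,B\ge1$, $w_n(\mathcal M(R,B))\to0$ as $n\to\infty$.*

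The two observations per auxiliary value give an unbiased estimate of the squared misfit of the conditional moments. The set of laws $P_0$ is compact because it includes noisy decoders, and this makes Theorem 5 uniform (Appendix C).

For the rate, we assume that **all complex zeros of $\varphi$ are simple**. This holds for the uniform density, where $\varphi(z)=\sinh(z)/z$. Put $k=\lfloor R\rfloor$, and measure misfit by conditional means alone:

$$D_i(s)=\mathbb E[Y_i\mid S=s]-r(s_i),\qquad \delta^2=\sum_i\mathbb E\,D_i(S)^2.$$

Constants may depend on $m$, $R$, $\nu$ and the parameter $\eta$ below.

**Theorem 8 (The stability exponent is $1/k$).** *Assume the uniform design and simple zeros.*

*(a) For every $\eta\in(0,1)$ there are $\delta_0,C>0$ such that every instance of $\mathcal M_{\rm lin}(R)$ with $\delta\le\delta_0$ has $\mathrm{ent}\le C\delta^{(1-\eta)/k}$.*

*(b) For every small $\varepsilon>0$, some instance of $\mathcal M_{\rm lin}(R)$ with invertible $\Lambda$ has $\mathrm{ent}\ge\varepsilon/2$, while the law of $Y\mid S=s$ is within Hellinger distance $C\varepsilon^k$ of $Q_s$ for every $s$. In particular, $\delta=O(\varepsilon^k)$.*

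For (a), a good fit forces the true partition function to be small on the hyperplanes $s_i=\zeta$, where $\varphi(\zeta)=0$. A factor with a zero of multiplicity $q$ there can be misaligned by $\varepsilon$ at a cost of $\varepsilon^q$. The range bound limits the density of zeros, so some $\zeta$ has $q\le k$. For (b), a $k$-fold convolution attains multiplicity $k$ at every zero, and we turn this cancellation into a Markov kernel. Both proofs are in Appendix D.

**Theorem 9 (Sharp cost of certification).** *Assume the uniform design and simple zeros. For every fixed $m\ge2$ and $R\ge1$,*

$$c\,n^{-1/(2\lfloor R\rfloor)}\ \le\ w_n(\mathcal M_{\rm lin}(R))\ \le\ n^{-1/(2\lfloor R\rfloor)+o(1)}.$$

*The upper bound uses one observation per auxiliary value. The lower bound holds even if validity is required only on smooth instances.*

The certificate projects the residuals $Y_i-r(S_i)$ onto polynomials in $S$ of degree $\lceil\log n\rceil$ (Appendix E). It also handles inexact fits. Whenever $\delta+\tau$ is small, where $\tau\asymp\sqrt{(\log n)^m/n}$, it returns at most $C(\delta+\tau)^{(1-\eta)/k}$ with probability at least $0.95$.

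The rate is nearly parametric for $R<2$ and drops at each integer. If no bound on $R$ is known, no polynomial rate is possible.

## 6 RELATED WORK, LIMITATIONS, AND CONCLUSION

The closest work is Anonymous (2027), which supplies both the question and the idea that range geometry can exclude mixing. Locatello et al. (2019) documented the difficulty of selecting disentangled models without labels, and Duan et al. (2020) proposed a heuristic for it. Lyu & Fu (2022) and Jiang (2026) study finite-sample estimation in nonlinear ICA. Buchholz & Schölkopf (2024) and Nelson et al. (2026) prove approximate identifiability for nearly isometric or bi-Lipschitz decoders. We know of no earlier consistent confidence bound for entanglement that is valid over all decoders.

Several tools are borrowed. Lemma 3 adapts the fine-scale hiding arguments of Shah & Peters (2020) and Barber (2020). Repeated observations are used to escape such arguments by Lee & Barber (2021). For exponential families with the *same* natural parameter, the link between garbling and convolution is classical (Ehm & Müller, 1983), as is the use of complex zeros to study convolution factors (Linnik & Ostrovskii, 1977). Theorem 5 adds that bounded range forces the two parameters to be affinely related. The splitting in Example 6 is gamma thinning (Dharamshi et al., 2025). Lemma 10 is a crude form of the extrapolation studied by Batenkov et al. (2019). Multiplicities of zeros also affect deconvolution rates (Belomestny & Goldenshluger, 2021).

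**Limitations.** The upper-bound constants come from compactness and may grow quickly with $m$ and $R$, so we do not claim a practical procedure. The certificates control covariances, not every form of dependence. For nonlinear $\lambda(\cdot)$ we prove consistency but no upper rate.

**Conclusion.** In the bounded-range iVAE, a good fit cannot show that the latents have been recovered in full once the range bound has slack. Under a uniform design it can show that they have not been mixed. For linear natural parameters and simple zeros, the exponent of the cost is set by the integer part of the range ratio.

## REFERENCES

S. Amari, A. Cichocki, and H. Yang. A new learning algorithm for blind signal separation. *NeurIPS 8*, 1996.

Anonymous. What is identified in causal representation learning? Exact answers for the normalized iVAE from realized symmetries. Submitted to ICLR, 2027.

R. F. Barber. Is distribution-free inference possible for binary regression? *Electron. J. Stat.*, 2020.

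D. Batenkov, L. Demanet, and H. Mhaskar. Stable soft extrapolation of entire functions. *Inverse Problems*, 2019.

D. Belomestny and A. Goldenshluger. Density deconvolution under general assumptions on the distribution of measurement errors. *Ann. Statist.*, 2021.

S. Buchholz and B. Schölkopf. Robustness of nonlinear representation learning. *ICML*, 2024.

A. Dharamshi, A. Neufeld, K. Motwani, L. Gao, D. Witten, and J. Bien. Generalized data thinning using sufficient statistics. *JASA*, 2025.

S. Duan et al. Unsupervised model selection for variational disentangled representation learning. *ICLR*, 2020.

W. Ehm and D. W. Müller. Factorizing the information contained in an experiment, conditionally on the observed value of a statistic. *Z. Wahrsch. Verw. Gebiete*, 1983.

M. W. Hirsch. *Differential Topology*. Springer, 1976.

Y. Jiang. Finite-sample analysis of nonlinear independent component analysis: Sample complexity and identifiability bounds. arXiv:2604.08850, 2026.

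I. Khemakhem, D. Kingma, R. Monti, and A. Hyvärinen. Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*, 2020.

Y. Lee and R. F. Barber. Distribution-free inference for regression: Discrete, continuous, and in between. *NeurIPS*, 2021.

Yu. V. Linnik and I. V. Ostrovskii. *Decomposition of Random Variables and Vectors*. AMS, 1977.

F. Locatello et al. Challenging common assumptions in the unsupervised learning of disentangled representations. *ICML*, 2019.

Q. Lyu and X. Fu. On finite-sample identifiability of contrastive learning-based nonlinear independent component analysis. *ICML*, 2022.

W. Nelson, M. Fumero, T. Karaletsos, and F. Locatello. Statistical and structural identifiability in representation learning. arXiv:2603.11970, 2026.

R. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*, 2020.

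E. C. Titchmarsh. The zeros of certain integral functions. *Proc. London Math. Soc.*, 1926.

## A PROOFS FOR SECTION 3

We use the disc theorem (Hirsch, 1976, Ch. 8, §3). In a connected oriented $m$-manifold without boundary, $m\ge2$, any two orientation-preserving smooth embeddings of a finite disjoint union of closed $m$-balls differ by a diffeomorphism of the manifold.

*Proof of Lemma 3.* Implied constants do not depend on the small mesh $\sigma$.

*Step 1 (a deterministic cell).* Partition the range of $T$ into boxes $J$ of diameter at most $\sigma$, and partition $[-1,1]^m$ into cubic cells $E$ of side $\sigma$. Cut each $J$ into slabs, one for each cell, so that the slab for $E$ has $P_0$-mass $P_0(T\in J,Y\in E)$. Let $E(t)$ be the cell assigned to $t$.

The weight $e^{\lambda(s)\cdot t}$ varies by a factor $1+O(\sigma)$ on each box. So, given any $S=s$, the pairs (box of $T$, $E(T)$) and (box of $T$, cell of $Y$) are within $O(\sigma)$ in total variation.

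*Step 2 (a random decoder).* Choose finitely many disjoint closed balls, each interior to a slab, that cover all but $\sigma$ of the $P_0$-mass. Independently for each cell $E$, choose $\xi_E$ uniformly among its points at distance more than $\sigma^2$ from its boundary. On the balls define

$$f_\xi(t)=\xi_{E(t)}+\sigma^2t/R.$$

The image balls are disjoint, and each is interior to its cell. Apply the disc theorem to this embedding and to the restriction of an orientation-preserving affine map between the two open boxes. It extends $f_\xi$ to a diffeomorphism onto $(-1,1)^m$. Since $f_\xi(T)\in E(T)$ with conditional probability $1-O(\sigma)$, Step 1 gives (ii) for every $\xi$.

*Step 3 (the data).* The $2n$ latent draws all lie in the balls and receive distinct cells, except with probability $O(n\sigma+n^2\max_EP_0(Y\in E))$. This tends to zero with $\sigma$. Condition on such draws and average over $\xi$. The observations are then independent, and each is within $O(\sigma)$ in total variation of the uniform law on its cell.

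By Step 1, the averaged data are therefore within $o(1)$ of the original data with every observation resampled uniformly in its cell. As $\sigma\to0$, the resampled data converge to the original data in total variation, because $Y$ has a density given each $s$. Hence some $\xi$ satisfies (i). Only the values of $f_\xi$ on the balls enter this averaging. □

The lemma has the following consequence. Let $U$ be valid on the smooth instances of a class. Take an instance of that class that meets the hypotheses of the lemma and whose $\Gamma$ has no zero row. Then

$$\mathbb P(U\le t)\le0.05\qquad\text{for every }t<\mathrm{ent}. \tag{2}$$

Indeed, for small $\beta$ the smooth instance also has entanglement above $t$. So $\mathbb P(U\le t)\le0.05+\beta$, and we let $\beta\to0$.

*Proof of Theorem 4.* (a) Under $P_0$, let $Y\sim\nu^{\otimes m}$, let $N$ be independent and uniform on $(1-R,R-1)^m$, and put $T=Y+N$. Take $\lambda(s)=s$. The tilt factorizes, so under $P_s$ all coordinates of $Y$ and $N$ are independent and $Y\sim Q_s$. The fit is exact.

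The variances of the $N_j$ are bounded below uniformly in $s$, so the largest partial correlation is at most some $\rho_0<1$. Take $\rho\in(\rho_0,1)$. Apply Lemma 3 to the event that the confidence bound exceeds $\rho$, and let $\beta\to0$.

(b) Start from the same instance. The functions $e^{\theta x}$ and $xe^{\theta x}$, for finitely many distinct $\theta$, are linearly independent on every interval. So there is a bounded $u$ with

$$\mathbb E_s\,u(N_1)=0,\qquad \mathbb E_s[N_1u(N_1)]>0$$

for every $s$ in the design. Put $v=Y_2-\mathbb E_0[Y_2\mid T_2]$. Replace $P_0$ by $(1+\varepsilon u(N_1)v)P_0$, with $\varepsilon>0$ small. Below, $\mathbb E_s$ refers to the unperturbed instance.

Since $\mathbb E_0[u(N_1)v\mid T]=0$, the law of $T$ is unchanged. Since $\mathbb E_s[u(N_1)v\mid Y]=0$, the fit is still exact on the design. The conditional covariance of $T_1$ and $Y_2$ becomes

$$\varepsilon\,\mathbb E_s[N_1u(N_1)]\ \mathbb E_s\mathrm{Var}(Y_2\mid T_2)>0.$$

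For small $\varepsilon$ the diagonal of $\Gamma$ stays positive, so $\mathrm{ent}>0$. Apply (2). □

## B PROOF OF THEOREM 5

We use two standard facts. A real-analytic function on $\mathbb R^m$ that vanishes on a set of positive measure vanishes everywhere. By Hadamard's factorization, two nonzero entire functions of exponential type with the same zeros and multiplicities have ratio $e^{cz+c'}$.

After tilting $P_0$ and $\nu$, we may assume that $0\in A$ and $\theta(0)=0$. Undoing this step produces the constant $b$.

*Step 1 (conditional transforms).* Let $m_y(\lambda)=\mathbb E_0[e^{\lambda\cdot T}\mid Y=y]$. Because $T$ is bounded, $m_y$ is entire of exponential type, and it is positive on $\mathbb R^m$. Under $P_\lambda$, the density of $Y$ relative to $\nu$ is $m_y(\lambda)/M(\lambda)$. So for each $\lambda\in A$, the function $y\mapsto\log m_y(\lambda)$ is affine outside a $\nu$-null set.

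Choose a set $G$ of full $\nu$-measure that works for a countable dense subset of $A$. For distinct $y_0,y_1\in G$ and any $y\in G$,

$$\log\frac{m_y(\lambda)}{m_{y_0}(\lambda)}=\frac{y-y_0}{y_1-y_0}\,\log\frac{m_{y_1}(\lambda)}{m_{y_0}(\lambda)}. \tag{3}$$

This holds on $A$ by continuity, and then on $\mathbb R^m$ by analyticity.

*Step 2 (the parameter is affine).* Since $G$ is uncountable, we can choose $y\in G$ with $\beta=(y-y_0)/(y_1-y_0)$ irrational. Restrict (3) to a real line $\lambda=p+zv$ and differentiate in $z$. The resulting identity of logarithmic derivatives extends meromorphically to $z\in\mathbb C$. Taking residues gives, at every point,

$$\operatorname{ord}m_y-\operatorname{ord}m_{y_0}=\beta\,(\operatorname{ord}m_{y_1}-\operatorname{ord}m_{y_0}).$$

Both differences are integers, so both vanish. By Hadamard's factorization, $\log(m_{y_1}/m_{y_0})$ is affine on the line. The line was arbitrary and the function vanishes at $0$, so it is linear on $\mathbb R^m$.

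By (3), there is $\mathbf a\in\mathbb R^m$ with $m_y(\lambda)=e^{(y-y_0)\mathbf a\cdot\lambda}m_{y_0}(\lambda)$ for all $y\in G$. Thus $N=T-\mathbf aY$ is independent of $Y$ under $P_0$. If $\mathbf a=0$, the theorem holds with $a=0$.

*Step 3 (one coordinate).* If $\mathbf a\ne0$, then $Y$ and $N$ are bounded, because the independent sum $\mathbf aY+N$ is bounded. Hence, on $\mathbb C^m$,

$$\prod_jM_j(\lambda_j)=\varphi(\mathbf a\cdot\lambda)\,\mathbb E_0e^{\lambda\cdot N}. \tag{4}$$

The function $\varphi$ has a zero $\zeta$, since otherwise Hadamard's factorization would make $\nu$ a point mass. So the left side of (4) vanishes on the complex hyperplane $\mathbf a\cdot\lambda=\zeta$. One factor $M_j(\lambda_j)$ must vanish identically there. The zeros of $M_j$ are isolated, so $\lambda_j$ is constant on the hyperplane. This means $\mathbf a=ae_j$.

Now (4) shows that the transform of $N$ factorizes, which gives (ii) under $P_0$. Finally, $e^{\lambda\cdot T}=e^{a\lambda_jY}\prod_le^{\lambda_lN_l}$. This gives (i) and (ii) under every $P_\lambda$. □

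## C PROOF OF THEOREM 7

Let $r_p(\theta)$ be the $p$th moment of $\nu_\theta$. Define

$$\Delta=\sum_i\sum_{p\ge1}2^{-p}\,\mathbb E\big(\mathbb E[Y_i^p\mid S]-r_p(S_i)\big)^2.$$

Let $\Omega(t)$ be the supremum of $\mathrm{ent}$ over instances of $\mathcal M(R,B)$ with $\Delta\le t$, with $\sup\emptyset=0$.

*Step 1 ($\Omega(t)\to0$ as $t\downarrow0$).* Take any sequence of instances with $\Delta\to0$. Along a subsequence, the laws $P_0$ converge weakly, and the laws of $(S,\lambda(S))$ converge weakly to some $\gamma$. The $T_j$ remain independent in the limit. Every moment of $(T,Y)$ under $P_\lambda$ converges uniformly for $\lambda\in[-B,B]^m$.

Consequently, for every $(s,\lambda)\in\operatorname{supp}\gamma$, the limiting $P_\lambda$ gives $Y_i$ the moments of $\nu_{s_i}$, and hence that law. Let $A$ be the projection of $\operatorname{supp}\gamma$ on the $\lambda$ coordinates. The map $\lambda\mapsto(r^{-1}(\mathbb E_\lambda Y_i))_i$ is Lipschitz on $A$ and maps it onto $[-1,1]^m$. So $A$ has positive measure.

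Theorem 5 gives $s_i=a_i\lambda_{j(i)}+b_i$ on $\operatorname{supp}\gamma$. Since $s$ fills the cube, each $a_i$ is nonzero and $j(\cdot)$ is a permutation. By Theorem 5(ii), $\Gamma_{ji}$ converges to $a_i\,\mathbb E\,r'(S_i)$ if $j=j(i)$, and to $0$ otherwise. Thus $\mathrm{ent}\to0$ along the subsequence, which proves the claim.

*Step 2 (the certificate).* The variable

$$\sum_i\sum_{p\ge1}2^{-p}\big(Y_i^p-r_p(S_i)\big)\big((Y_i')^p-r_p(S_i)\big)$$

has mean $\Delta$ and absolute value at most $4m$. By Chebyshev's inequality, its sample mean $\hat\Delta$ is within $\tau=4m\sqrt{20/n}$ of $\Delta$ with probability at least $0.95$. So $U=\Omega(\hat\Delta+\tau)$ is a certificate, and $w_n\le\Omega(2\tau)\to0$. □

## D PROOF OF THEOREM 8

For functions of $s$, let $\|\cdot\|$ be the $L^2$ norm under the design. Put $\kappa=\mathbb E\,r'(S_1)>0$.

### D.1 Extrapolation

**Lemma 10.** *Let $H$ be entire on $\mathbb C^m$ with $|H(s)|\le Ke^{K\|s\|_\infty}$, and fix $\rho\ge1$ and $\eta\in(0,1)$. The following hold on the polydisc $\|s\|_\infty\le\rho$, with constants depending only on $m,K,\rho,\eta$.*

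*(i) The Taylor polynomial of total degree $d\ge1$ approximates $H$ within $(C/d)^d$.*

*(ii) If $\|H\|$ is small enough, then $|H|\le C\|H\|^{1-\eta}$.*

*Proof.* Cauchy's estimate for $z\mapsto H(zs)$ bounds the homogeneous part of degree $l$ by $K(eK\rho/l)^l$. Summing over $l>d$ gives (i).

The normalized Legendre polynomial of degree $l$ is at most $\sqrt{2l+1}\,(2\rho+1)^l$ in modulus on $|z|\le\rho$. Expanding in products of these shows that a polynomial $p$ of degree at most $d$ satisfies $|p|\le C_1^d\|p\|$ on the polydisc, for some $C_1>1$. Therefore

$$|H|\le C_1^d\big(\|H\|+2(C/d)^d\big).$$

If $\|H\|=0$, then $H\equiv0$. Otherwise take $d=\lceil\eta\log(1/\|H\|)/\log C_1\rceil$. For small $\|H\|$ we have $(C/d)^d\le\|H\|$, and (ii) follows. □

### D.2 Proof of (a)

We use the theorem of Titchmarsh (1926) on the Laplace transform of an integrable function whose support has convex hull $[-1,1]$. It has $(2/\pi+o(1))x$ zeros in $|z|\le x$, counted with multiplicity, as $x\to\infty$.

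*Step 1 (small values on hyperplanes).* Put $W(s)=M(\Lambda s)$ and

$$H_i(s)=\varphi(s_i)\,\mathbb E_0[Y_ie^{(\Lambda s)\cdot T}]-\varphi'(s_i)W(s).$$

These functions satisfy the growth condition of Lemma 10, uniformly over the class. On the real cube, $H_i=W\varphi(s_i)D_i$. There $W\varphi(s_i)$ lies between two positive constants and has bounded gradient. Hence $\|H_i\|\le C\delta$.

If $\varphi(\zeta)=0$, then $\varphi'(\zeta)\ne0$. For small $\delta$, Lemma 10 therefore gives

$$|W(s)|\le C\delta^{1-\eta}\quad\text{on any fixed bounded part of }\{s_i=\zeta\}. \tag{5}$$

Lemma 10 and Cauchy's estimate also give $|\nabla D_i|\le C\delta^{1-\eta}$ on the cube. Differentiating (1) gives

$$\partial_l\,\mathbb E[Y_i\mid S=s]=\sum_j\Lambda_{jl}\,\mathrm{Cov}(T_j,Y_i\mid S=s).$$

Averaging over $s$ yields

$$\Lambda^\top\Gamma=\kappa I+O(\delta^{1-\eta}). \tag{6}$$

*Step 2 (the limit is aligned).* Suppose (a) fails. Then there is a sequence of instances with $\delta\to0$ along which $\mathrm{ent}\le C\delta^{(1-\eta)/k}$ eventually fails for every $C$. Pass to a subsequence on which $\Lambda\to\Lambda^\infty$ and the laws of the $T_j$ converge. Then $M_j\to M_j^\infty$ locally uniformly on $\mathbb C$.

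By (5), $\prod_jM_j^\infty((\Lambda^\infty s)_j)$ vanishes on each hyperplane $\{s_i=\zeta\}$. One factor vanishes identically there, so its argument is a nonzero constant on the hyperplane. Hence some row of $\Lambda^\infty$ is a nonzero multiple of $e_i$. This holds for every $i$. After relabeling the latents, $\Lambda^\infty=\mathrm{diag}(c_1,\dots,c_m)$ with $0<|c_i|\le1$. Taking $s=\zeta e_i$ shows that $M_i^\infty(c_i\zeta)=0$ for every zero $\zeta$ of $\varphi$.

*Step 3 (a zero of multiplicity at most $k$).* Fix $i$ and put $F(z)=M_i^\infty(c_iz)$. Then $F(0)=1$ and $|F(z)|\le e^{R|\operatorname{Re}z|}$. Let $n_F(t)$ count its zeros in $|z|\le t$. Jensen's formula gives

$$\int_0^x\frac{n_F(t)}t\,dt\le\frac{2R}{\pi}x.$$

If $F$ had multiplicity at least $k+1$ at every zero of $\varphi$, Titchmarsh's theorem would make the left side at least $(k+1)(2/\pi-o(1))x$. This contradicts $R<k+1$. So we can fix a zero $\zeta$ of $\varphi$ at which $F$ has multiplicity $q$, with $1\le q\le k$.

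*Step 4 (the misalignment).* Take a closed disc centered at $c_i\zeta$ that contains no other zero of $M_i^\infty$. By Hurwitz's theorem, $M_i$ eventually has exactly $q$ zeros $z_1,\dots,z_q$ in the disc, and they tend to its center. The quotient $M_i(z)/\prod_p(z-z_p)$ has no zero in the disc and is uniformly bounded away from zero on its boundary. By the minimum modulus principle,

$$|M_i(z)|\ge c\prod_{p=1}^q|z-z_p|\qquad\text{on the disc}.$$

Fix $l\ne i$ and consider $s=\zeta e_i+te_l$ with $t\in[-1,1]$. For $j\ne i$, the argument $(\Lambda s)_j$ converges uniformly in $t$ to a real number in $[-1,1]$. So eventually $|M_j((\Lambda s)_j)|\ge e^{-R}/2$.

The remaining argument, $\Lambda_{ii}\zeta+t\Lambda_{il}$, eventually traces a segment of length $2|\Lambda_{il}|$ inside the disc. Among $q+1$ equally spaced points of this segment, including its ends, one is at distance at least $|\Lambda_{il}|/q$ from every $z_p$. At that point (5) gives

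$$|\Lambda_{il}|^k\le|\Lambda_{il}|^q\le C\delta^{1-\eta}.$$

Thus all off-diagonal entries of $\Lambda$ are $O(\delta^{(1-\eta)/k})$, and its diagonal stays away from zero. By (6), the off-diagonal entries of $\Gamma$ obey the same bound, and $\Gamma_{ii}\to\kappa/c_i\ne0$. So $\mathrm{ent}=O(\delta^{(1-\eta)/k})$ along the subsequence, a contradiction. □

### D.3 Proof of (b)

*The case $k=1$.* Take $T\sim\nu^{\otimes m}$ under $P_0$ and $\Lambda=I$. Let $Y=T$ with probability $1-\varepsilon$, and otherwise let $Y$ be $T$ with its first two coordinates swapped. The density of $Y\mid S=s$ relative to $Q_s$ is $1+O(\varepsilon)$. Also $\Gamma_{11}=\Gamma_{22}=(1-\varepsilon)\kappa$ and $\Gamma_{12}=\Gamma_{21}=\varepsilon\kappa$. Hence $\mathrm{ent}=\varepsilon/(1-\varepsilon)$.

Now let $k\ge2$.

*Step 1 (the latents).* Let $g$ be the probability density proportional to $(1-y^2)^{2k}$ on $[-1,1]$. Under $P_0$, give $T_1$ the density $a=\nu^{*k}$, give $T_2$ the density $\nu*g$, and give the other $T_j$ the density $\nu$. All lie in $[-R,R]$. Put $\lambda_1(s)=s_1+\varepsilon s_2$ and $\lambda_j(s)=s_j$ for $j\ge2$. Then

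$$\lambda(s)\cdot T=s\cdot V,\qquad V=(T_1,\ T_2+\varepsilon T_1,\ T_3,\dots,T_m).$$

The density of $(V_1,V_2)$ is obtained by convolving

$$w(x,y)=a(x)\,g(y-\varepsilon x)$$

with $\nu$ in the variable $y$. We show that $w$ nearly has a factor $\nu$ in the variable $x$.

*Step 2 (extracting the factor).* The multinomial theorem gives

$$x^la(x)=\sum_{l_1+\dots+l_k=l}\binom{l}{l_1,\dots,l_k}\,(x^{l_1}\nu)*\dots*(x^{l_k}\nu).$$

If $l<k$, every term has some $l_p=0$. Since $|x^{l_p}\nu|\le\nu$, it follows that

$$x^la=\nu*a_l,\qquad |a_l|\le k^la_0,\qquad a_0=\nu^{*(k-1)}.$$

Let $h(y)=1-|y|$. On $[-1,1]$ we have $g\ge ch^{2k}$ and $|g^{(l)}|\le Ch^{2k-l}$ for $l\le k$. For a constant $L\ge2k$, define

$$b(x,y)=\mathbf 1\{h(y)\ge L\varepsilon\}\sum_{l=0}^{k-1}\frac{(-\varepsilon)^l}{l!}\,a_l(x)\,g^{(l)}(y).$$

Where the indicator is one, the terms with $l\ge1$ total at most $(C/L)\,a_0g$ in absolute value. Fix $L$ large enough that $b\ge0$. Convolving $b$ with $\nu$ in $x$ gives

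$$\tilde w(x,y)=\mathbf 1\{h(y)\ge L\varepsilon\}\,a(x)\sum_{l=0}^{k-1}\frac{(-\varepsilon x)^l}{l!}\,g^{(l)}(y).$$

*Step 3 (the error).* Where $h(y)\ge L\varepsilon$ and $|x|\le k$, we have $|\varepsilon x|\le h(y)/2$. Taylor's theorem then gives $|w-\tilde w|\le Ca\,\varepsilon^kh^k$, and also $w\ge ca\,h^{2k}$. On this region,

$$(\sqrt w-\sqrt{\tilde w})^2\le(w-\tilde w)^2/w\le C\varepsilon^{2k}a(x).$$

Where $h(y)<L\varepsilon$, the function $\tilde w$ vanishes and $w$ has mass $O(\varepsilon^{2k+1})$. Hence $\|\sqrt w-\sqrt{\tilde w}\|_{L^2(\mathbb R^2)}=O(\varepsilon^k)$. Normalize $b$, and with it $\tilde w$, to have mass one. This at most doubles the distance.

*Step 4 (the decoder).* Let $\tilde Y\sim\nu^{\otimes m}$. Independently, let $N=(N_1,N_2,0,\dots,0)$ with $(N_1,N_2)\sim b$, and put $\tilde V=\tilde Y+N$. Convolution does not increase Hellinger distance, so the laws of $V$ and $\tilde V$ are within $O(\varepsilon^k)$.

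Given $V=v$, draw $Y$ from the conditional law of $\tilde Y$ given $\tilde V=v$. Where the density of $\tilde V$ vanishes, draw $Y$ from $\nu^{\otimes m}$. This defines $P_0$, and $Y$ has a density.

The joint laws of $(V,Y)$ and $(\tilde V,\tilde Y)$ are within Hellinger distance $O(\varepsilon^k)$. They remain so after both are tilted by $e^{s\cdot v}$, because this weight lies between two positive constants. In the tilted second law, $\tilde Y\sim Q_s$ and is independent of $N$. This proves the claim about the fit. All variables are bounded, so it also gives

$$\mathbb E\,\mathrm{Cov}(V,Y\mid S)=\kappa I+O(\varepsilon^k).$$

Since $T_2=V_2-\varepsilon V_1$, we obtain $\Gamma=\kappa I+O(\varepsilon)$ and $\Gamma_{21}=-\varepsilon\kappa+O(\varepsilon^k)$. As $k\ge2$, $\mathrm{ent}\ge\varepsilon/2$ for small $\varepsilon$. □

## E PROOF OF THEOREM 9

*Lower bound.* Take the instance of Theorem 8(b) with $\varepsilon=c\,n^{-1/(2k)}$. Squared Hellinger distance is subadditive over the $2n$ conditionally independent observations. So, for small $c$, the law of the data is within $1/2$ of $\mathbb P_*$ in total variation.

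Both constructions in Appendix D.3 satisfy the hypotheses of (2). Every certificate valid on smooth instances therefore has

$$\mathbb P_*(U\le\varepsilon/4)\le0.05+\tfrac12<0.95.$$

Hence $w_n\ge\varepsilon/4$.

*Upper bound.* Let $n\ge2$ and $d=\lceil\log n\rceil$. Let $(p_\alpha)$ be an orthonormal basis of the polynomials of total degree at most $d$, and let $\Pi$ be the orthogonal projection onto their span. Put

$$u_{i\alpha}=\mathbb E[(Y_i-r(S_i))\,p_\alpha(S)]=\langle D_i,p_\alpha\rangle,$$

and let $\hat u$ be the vector of the corresponding sample means. Each entry has variance at most $4/n$. By Markov's inequality, with probability at least $0.95$,

$$|\hat u-u|\le\tau:=\sqrt{80m(d+1)^m/n}. \tag{7}$$

These coefficients control $\delta$. The function $G_i=W\varphi(s_i)H_i$ satisfies the growth condition of Lemma 10 uniformly over the class. So $\|G_i-\Pi G_i\|\le(C/d)^d\le C'/n^2$. Since $|D_i|\le2$,

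$$\|H_i\|^2=\langle D_i,G_i\rangle=\langle\Pi D_i,G_i\rangle+\langle D_i,G_i-\Pi G_i\rangle\le C|u|\,\|H_i\|+C/n^2.$$

As $\|D_i\|\le C\|H_i\|$, this gives $\delta\le C(|u|+1/n)$.

Let $\Omega_n(t)$ be the supremum of $\mathrm{ent}$ over instances of $\mathcal M_{\rm lin}(R)$ with $|u|\le t$, and set $U=\Omega_n(|\hat u|+\tau)$. By (7), $U$ is a certificate. By Theorem 8(a), $\Omega_n(t)\le C(t+1/n)^{(1-\eta)/k}$ whenever $t+1/n$ is small.

Bessel's inequality gives $|u|\le\delta$. So on the event (7), whenever $\delta+\tau$ is small,

$$U\le\Omega_n(\delta+2\tau)\le C(\delta+\tau)^{(1-\eta)/k}.$$

An exact fit has $\delta=0$. Since $\eta$ is arbitrary, $w_n\le n^{-1/(2k)+o(1)}$. □
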